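\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbf{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newenvironment{protocol}[1]
  {\par\bigskip\noindent\textsc{#1}\nopagebreak
   \begin{tabbing}\quad\=\quad\=\quad\=\kill}
  {\end{tabbing}}

\begin{document}
\title{A short proof of the loss bound for expert evaluators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Chernov and Vovk showed that a learner can match
  the guarantee of the Aggregating Algorithm against each of $N$ experts
  even when every expert judges him
  by mixable proper loss functions of that expert's own choosing.
  We prove their theorem, at full strength, in about a page.
  The learner follows a single rule:
  he announces the largest probability that he could afford
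  if the outcome were $0$.
  A known inequality, which takes one differentiation to prove,
  shows that he can also afford it if the outcome is $1$.
  Neither the geometry of superprediction sets
  nor a forecast that equalizes the two outcomes is needed.
\end{abstract}

\section{Introduction}

In online prediction with expert advice,
a learner forecasts a sequence of outcomes one at a time,
having first heard the forecasts of $N$ experts.
Nothing is assumed about the source of the outcomes,
and the learner only tries not to fall far behind any of the experts;
see \cite{CBL} for a review.
When everybody is scored by the same $\eta$-mixable loss function,
the Aggregating Algorithm (AA) \cite{V90}
falls behind by at most $(\ln N)/\eta$.

Chernov and Vovk \cite{CV} found that the experts
do not have to agree on the loss function.
Each of them may choose his own, and change it at every step,
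as long as all the chosen functions are mixable and proper.
This result is now a benchmark in the study of omniprediction \cite{LLR}.

Two proofs are known to us, both by defensive forecasting.
They show that a certain process is a game-theoretic supermartingale
and then apply a lemma going back to Levin \cite{Levin}
to find a forecast that stops it from growing.
The original proof, like the earlier paper \cite{V07},
obtains the supermartingale property
by studying translates of the log loss curve in the plane.
Chernov, Kalnishkan, Zhdanov, and Vovk \cite[Sections 3.4 and 5]{CKZV}
obtain it by a much shorter perturbation argument;
they allow any finite set of outcomes
and rely on Levin's lemma for a simplex.

This paper gives a proof that is shorter than either of these,
for a simpler strategy.
We keep the perturbation argument of \cite{CKZV}, and prove it in full.
What we change is the choice of the forecast:
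it is defined by one inequality, involving one of the two outcomes,
and justified in three sentences.
No new principle is involved.
Compared with a proof assembled from the best parts of \cite{CV} and \cite{CKZV},
the saving is confined to this step and is modest.
Section~\ref{sec:comparison} makes the comparison in detail
and shows that the two intermediate claims that remain
are themselves consequences of the theorem.

\section{Mixable loss functions}

The \emph{outcomes} are $\omega\in\{0,1\}$,
and the \emph{predictions} are numbers in $[0,1]$.
A \emph{loss function} is a map
$\lambda:[0,1]\times\{0,1\}\to[0,\infty]$
satisfying two assumptions.
\begin{description}
\item[Assumption 1:]
  For each $\omega$, the map $\lambda(\cdot,\omega):[0,1]\to[0,\infty]$
  is continuous.
\item[Assumption 2:]
  Some prediction has finite loss for both outcomes.
\end{description}
(The third assumption made in \cite{CV} will not be needed.)

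Let $\Sigma_\lambda$ consist of the points $(x,y)\in[0,\infty)^2$
such that $x\ge\lambda(\delta,0)$ and $y\ge\lambda(\delta,1)$
for some prediction $\delta$.
For $\eta>0$, we call $\lambda$ \emph{$\eta$-mixable}
if the image of $\Sigma_\lambda$
under $(x,y)\mapsto(\e^{-\eta x},\e^{-\eta y})$ is convex.
In that case, for any predictions $p$ and $\gamma$ with finite losses
and any $s\in[0,1]$, there is a prediction $\delta$ such that
\begin{equation}\label{eq:mix}
  (1-s)\,\e^{-\eta\lambda(p,\omega)}+s\,\e^{-\eta\lambda(\gamma,\omega)}
  \le
  \e^{-\eta\lambda(\delta,\omega)},
  \qquad\omega=0,1.
\end{equation}

\section{Proper scoring rules}
\label{sec:proper}

We write $\E_p f:=(1-p)f(0)+pf(1)$,
and use the convention $0\cdot\infty:=0$ throughout.
A loss function is \emph{proper} if
\begin{equation}\label{eq:proper}
  \E_p\lambda(p,\cdot)\le\E_p\lambda(\delta,\cdot)
  \qquad\text{for all }p,\delta\in[0,1].
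\end{equation}
Strict inequality is not required.
Taking for $\delta$ the prediction from Assumption~2,
we see that under a proper loss function
every $p\in(0,1)$ has finite loss for both outcomes.

The standard examples are the log loss function,
$\lambda(p,0)=-\ln(1-p)$ and $\lambda(p,1)=-\ln p$,
which is $1$-mixable,
and the square loss function $(p-\omega)^2$,
which is $2$-mixable.

\section{Prediction with expert evaluators' advice}

The game introduced in \cite{CV} runs as follows.

\begin{protocol}{Prediction with expert evaluators' advice}
\>FOR $t=1,2,\dots$:\\
\>\>Each Expert $n\in\{1,\ldots,N\}$ reveals
    $\gamma^n_t\in[0,1]$, $\eta^n_t>0$,\\
\>\>\>and a proper $\eta^n_t$-mixable loss function $\lambda^n_t$.\\
\>\>Learner reveals $\pi_t\in[0,1]$.\\
\>\>Reality reveals $\omega_t\in\{0,1\}$.\\
\>END FOR
\end{protocol}

\begin{theorem}[{\cite[Theorem 2]{CV}}]\label{thm:main}
  Learner can play so that, for every $T$ and every $n=1,\ldots,N$,
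  \begin{equation}\label{eq:bound}
    \sum_{t=1}^T\eta^n_t\lambda^n_t(\pi_t,\omega_t)
    \le
    \sum_{t=1}^T\eta^n_t\lambda^n_t(\gamma^n_t,\omega_t)+\ln N.
  \end{equation}
\end{theorem}

\noindent
In \cite{CV} the two sums are merged into one sum of differences.
We keep them apart because losses can be infinite;
(\ref{eq:bound}) implies the merged inequality
whenever the latter does not involve $\infty-\infty$.
The theorem is proved in the next section.
In Section~\ref{sec:comparison} we check that the proof
also covers the particular strategy named in \cite{CV}.

\section{Threshold algorithm and the proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\subsection*{The algorithm}

With an expert's move $(\gamma,\eta,\lambda)$ we associate the ratio
$$
  r(p,\omega)
  :=
  \frac{\e^{-\eta\lambda(\gamma,\omega)}}{\e^{-\eta\lambda(p,\omega)}}
  \in[0,\infty],
  \qquad\text{where }0/0:=0.
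$$
Let $r^n_t$ be this function for the move of Expert $n$ at step $t$.

\begin{protocol}{Threshold algorithm}
\>$w^n_0:=1$, $n=1,\ldots,N$.\\
\>FOR $t=1,2,\dots$:\\
\>\>Read the experts' moves and set
    $F_t(p,\omega):=\sum_{n=1}^N w^n_{t-1}r^n_t(p,\omega)$.\\
\>\>Predict $\pi_t:=\max\{p\in[0,1]\mid F_t(p,0)\le N\}$.\\
\>\>Read $\omega_t$ and set
    $w^n_t:=w^n_{t-1}r^n_t(\pi_t,\omega_t)$, $n=1,\ldots,N$.\\
\>END FOR
\end{protocol}

\subsection*{Reduction to one expert}

If Expert $n$ suffers an infinite loss during the first $T$ steps,
(\ref{eq:bound}) is trivial;
otherwise it says that $w^n_T\le N$.
So it is enough to show, by induction,
that the algorithm is well defined
and keeps the total weight $W_t:=\sum_n w^n_t$ at most $N$.
Note that $W_0=N$ and $W_t=F_t(\pi_t,\omega_t)$.

Suppose $W_{t-1}\le N$.
Each term of $F_t(\cdot,\omega)$ is either identically zero
or a finite positive multiple of $\e^{\eta^n_t\lambda^n_t(\cdot,\omega)}$,
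so $F_t(\cdot,\omega):[0,1]\to[0,\infty]$ is continuous.
Lemma~\ref{lem:one} below, summed over the experts with weights $w^n_{t-1}$,
gives
\begin{equation}\label{eq:mean}
  (1-p)F_t(p,0)+pF_t(p,1)\le W_{t-1}\le N
  \qquad\text{for all }p\in[0,1].
\end{equation}

By (\ref{eq:mean}), the closed set defining $\pi_t$ contains $0$,
so $\pi_t$ exists and $F_t(\pi_t,0)\le N$.
If $\pi_t=1$, then $F_t(\pi_t,1)\le N$ by (\ref{eq:mean}).
If $\pi_t<1$, every $p>\pi_t$ has $F_t(p,0)>N$,
hence $F_t(p,1)\le N$ by (\ref{eq:mean}),
and letting $p\downarrow\pi_t$ we again get $F_t(\pi_t,1)\le N$.

Thus $W_t\le N$ whatever the outcome,
and only the lemma remains to be proved.

\subsection*{Proof of the inequality for one expert}

\begin{lemma}\label{lem:one}
  If $\lambda$ is proper and $\eta$-mixable,
  then $\E_p r(p,\cdot)\le1$ for all $p,\gamma\in[0,1]$.
\end{lemma}
\begin{proof}
  For $p\in\{0,1\}$ this is (\ref{eq:proper}) with $\delta=\gamma$.
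  For $p\in(0,1)$ the losses of $p$ are finite,
  so $\E_p r(p,\cdot)$ is continuous in $\gamma$,
  and we may assume that $\gamma\in(0,1)$ too.
  Given $s\in[0,1]$, divide (\ref{eq:mix}) by $\e^{-\eta\lambda(p,\omega)}$,
  take logarithms, and apply $\E_p$ and (\ref{eq:proper}):
  $$
    \E_p\ln\bigl(1-s+s\,r(p,\cdot)\bigr)
    \le
    \eta\,\E_p\bigl(\lambda(p,\cdot)-\lambda(\delta,\cdot)\bigr)
    \le0.
  $$
  The left-hand side vanishes at $s=0$,
  so its derivative there, $\E_p r(p,\cdot)-1$, is not positive.
\end{proof}

This finishes the proof of Theorem~\ref{thm:main}.

\subsection*{Two special cases}

If all experts use the log loss function with $\eta^n_t=1$,
the algorithm predicts
$\pi_t=1-\frac1N\sum_n w^n_{t-1}(1-\gamma^n_t)$.
The total weight stays equal to $N$ while Learner's loss is finite,
so this is the Bayes mixture $\frac1N\sum_n w^n_{t-1}\gamma^n_t$.
If they all use the square loss function with $\eta^n_t=2$,
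then
$$
  \pi_t^2
  =
  \min\Bigl\{1,\;
    -\tfrac12\ln\Bigl(\tfrac1N\sum\nolimits_n w^n_{t-1}\e^{-2(\gamma^n_t)^2}\Bigr)
  \Bigr\}.
$$

\section{The threshold algorithm, defensive forecasting, and the AA}
\label{sec:comparison}

Nothing in this section is needed for the proof above.
From now on, $w^n_t$, $W_t$, and $F_t$ are defined by the same formulas
for an arbitrary strategy of Learner.

\subsection*{The bound for defensive forecasting}

In our notation, the defensive forecasting algorithm of \cite{CV}
predicts $0$ if $F_t(0,1)\le W_{t-1}$;
failing that, it predicts $1$ if $F_t(1,0)\le W_{t-1}$;
and failing that, it predicts any root of $F_t(p,1)-F_t(p,0)$.
In the first two cases, (\ref{eq:mean}) shows
that the other value of $F_t(\pi_t,\cdot)$ is also at most $W_{t-1}$.
In the third case, it shows that the difference
is positive at $0$ and negative at $1$.
So roots exist and lie in $(0,1)$,
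and at a root the common value is at most $W_{t-1}$,
again by (\ref{eq:mean}).
Hence $W_t\le W_{t-1}$, and this algorithm also achieves (\ref{eq:bound}).

\subsection*{Discussion of the proof}

The weights are those of \cite{CV};
for specialist experts under log loss they go back to \cite{FSSW}.
Lemma~\ref{lem:one} is the inequality behind \cite[Lemma 3]{CV}.
Its proof above is the perturbation argument of \cite[Section 3.4]{CKZV},
run directly rather than by contradiction.
The same first-order condition is familiar
from log-optimal investment \cite{BC}
and from density estimation over convex classes \cite{Li},
and the inequality is called the central condition in \cite{EGMRW}.
It makes the shifted curves, their coordinates,
and the tangency argument of \cite[Lemmas 2 and 3]{CV} unnecessary.

The threshold rule takes the place of Levin's lemma.
The binary version of that lemma, \cite[Lemma 1]{CV},
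leads to the three-branch algorithm just described,
with two endpoint tests and a search for a root of a difference.
The threshold rule has one branch
and never evaluates $F_t(\cdot,1)$ to make a prediction.
It still uses the connectedness of $[0,1]$,
in the manner of the usual proof of the intermediate value theorem.
For a single loss function,
it is well known that the predictions allowed by the AA form an interval
with one endpoint determined by each outcome \cite{HKW}.
Our rule carries the choice of the upper endpoint
over to expert evaluators;
we have not seen it used in this setting.

\subsection*{Necessity of the intermediate claims}

The proof makes two claims on the way to the theorem:
the invariant $W_t\le N$ and Lemma~\ref{lem:one}.
Neither is stronger than the theorem requires.
For the first, this follows from the standard adversary for log loss.

\begin{proposition}\label{prop:necessary}
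  Every strategy that guarantees (\ref{eq:bound})
  keeps $W_t\le N$ for all $t$.
\end{proposition}
\begin{proof}
  A weight exceeding $N$ violates (\ref{eq:bound}).
  Suppose that no weight exceeds $N$ but the total weight $W$ does;
  then at least two weights are positive.
  Let all experts use the log loss function with learning rate $1$.
  Let one expert, of weight $w>0$, predict $1$, and let the others predict $0$.
  If Learner's prediction $\pi$ is at most $w/W$,
  Reality chooses $1$, and the total weight becomes $w/\pi\ge W$.
  Otherwise she chooses $0$, and it becomes $(W-w)/(1-\pi)\ge W$.
  Either way the number of positive weights drops.
  After at most $N-1$ such steps some weight exceeds $N$.
\end{proof}

In particular, the threshold algorithm makes the largest prediction
that any successful strategy could make in the same position.

To recover Lemma~\ref{lem:one} for $p\in(0,1)$ from the theorem,
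let $N-1$ experts open the game by predicting $p$
under the log loss function with learning rate $1$,
and let the last expert play $(\gamma,\eta,\lambda)$.
By Proposition~\ref{prop:necessary},
the reply $\pi$ of a successful strategy satisfies
$$
  (N-1)\frac{1-p}{1-\pi}+r(\pi,0)\le N,
  \qquad
  (N-1)\frac{p}{\pi}+r(\pi,1)\le N.
$$
For $N\ge2$ these inequalities force $\pi\in(0,1)$ and $|\pi-p|\le1/N$,
and averaging them with weights $1-\pi$ and $\pi$
gives $\E_\pi r(\pi,\cdot)\le1$.
Letting $N\to\infty$ yields $\E_p r(p,\cdot)\le1$.

\end{document}
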